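# Limits of Multiple Constraint Acquisition with Large Scopes

Claude

*Autonomous unpublished manuscript*

## Abstract

MULTIACQ is a constraint acquisition system that extracts all minimal scopes from a negative example. On $n$ variables, its query bound charges $n$ queries to each scope. For constraints of bounded arity this factor is known to drop to $O(\log n)$. In this paper, we determine how far it can drop when the arity is unrestricted. We compare the expected number of queries of an error-free learner with the length of the shortest list of queries that certifies its result. For biases of at most $n^\gamma$ constraints, with $\gamma>0$ fixed, the best worst-case ratio is $n^{\varphi(\gamma)}$ up to polylogarithmic factors, where
$$\varphi(\gamma)=\max\left\{\frac{\lfloor\gamma\rfloor}{\lfloor\gamma\rfloor+1},\ \frac{\gamma}{\lfloor\gamma\rfloor+2}\right\}.$$
The lower bound comes from a bias of clauses built on Reed–Solomon codes. The upper bound comes from a randomized algorithm for which we count queries, not running time.

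## 1 Introduction

Constraint acquisition builds a constraint network from the way a user classifies assignments. As the user has to answer every question, much of the work in the area aims at asking fewer of them. QUACQ [Bessiere *et al.*, 2013; 2023] uses partial queries to isolate one violated constraint in each negative example. MULTIACQ [Arcangioli *et al.*, 2016] extracts all the minimal scopes of the example with a function called `findAllScopes`. For a target network $C_T$ and a bias $B$ on $n$ variables, the proof of Theorem 2 in that paper bounds the queries of this function by $|C_T|\cdot n+|B|$. MQUACQ [Tsouros and Stergiou, 2020] combines the two approaches and locates a scope $S$ in $O(|S|\log n)$ queries.

The same task has been studied in learning theory. Angluin and Chen [2006] and Abasi *et al.* [2014] give worst-case bounds in terms of the number and size of the scopes. When every set of variables is a possible scope, the algorithm of Gainanov [1984] spends about $n$ queries per minimal scope and one per maximal accepted set. In that setting, Kurz [2014] compares deterministic learners with the shortest certificate and places the best ratio between $(1-o(1))\log_2 n$ and $n$.

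MULTIACQ was presented for bounded arity, but its count of $n$ queries per scope does not involve the arity. The logarithmic bounds do. They bring no gain when the bias contains constraints with large scopes, such as long clauses or global constraints. It is natural to hope that a bias of polynomial size restores a logarithmic cost, because a scope is then described by $O(\log n)$ bits. To make the question meaningful we must also replace the term $|B|$, which by itself pays for testing every candidate separately. We replace it by the least number $\tau$ of *yes* answers that any proof of the result needs.

In this paper, we show that this hope fails, and we find the right cost. For every fixed $k\ge1$, we construct a bias of $\Theta(n^k)$ clauses and targets with $m$ minimal scopes that can be certified by $O(m)$ queries. Yet every error-free learner needs $\Omega(m\,n^{k/(k+1)}/\log^3 n)$ queries on one of these targets (Section 3). Hence no factor $n^{1-\varepsilon}$ works for all polynomial biases. We then give an algorithm that finds all minimal scopes of an example with $O((\tau+m\,n^{\varphi(\gamma)})\log n)$ expected queries on every bias of size at most $n^\gamma$ (Section 4). The two bounds give the same exponent for every fixed $\gamma$ (Section 5).

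## 2 Background

The learner and the user share a set $X$ of $n$ variables with finite domains. The learner knows a set $B$ of constraints of any arity, the *bias*. The user has in mind a *target network* $C_T\subseteq B$. Given a complete assignment $e$ and a set $Y\subseteq X$, the *partial query* $ASK(e_Y)$ is answered *no* exactly when $e$ violates a constraint of $C_T$ whose scope is included in $Y$.

We fix $e$ and identify a query with its set $Y$. We call $Y$ *positive* or *negative* according to whether the answer is *yes* or *no*. A *candidate* is the (nonempty) scope of a constraint of $B$ that $e$ violates. There are $b\le|B|$ candidates, and we assume $b\ge2$.

A *minimal scope* is an inclusion-minimal negative set. Every minimal scope is a candidate. We write $\mathcal M$ for the set of minimal scopes and $m=|\mathcal M|\le|C_T|$. We write $\tau$ for the least number of positive sets such that each positive candidate is included in one of them.

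A *learner* knows $B$ and $e$, asks queries adaptively, and may use randomness. It is error-free: it stops only when all targets that agree with the answers have the same $\mathcal M$. A list of answered queries with this property is a *certificate*.

**Lemma 1.** *In a certificate, every positive candidate is included in a set answered yes. The shortest certificate has $m+\tau$ queries.*

*Proof.* Suppose a positive candidate is included in no set answered *yes*. Adding its violated constraint to the target then changes $\mathcal M$ without changing any answer. This proves the first claim, and shows that $\tau$ *yes* answers are needed.

For each $M\in\mathcal M$, some query must include $M$ and no other minimal scope. Otherwise a target with minimal scopes $\mathcal M\setminus\{M\}$ gives the same answers. So $m$ *no* answers are needed.

Conversely, the $m$ minimal scopes and the $\tau$ positive sets decide the status of every candidate, and hence $\mathcal M$. □

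**Definition 1** (Competitive Ratio). *We denote by $c(n,z)$ the least $c$ such that, for every bias of at most $z$ constraints on $n$ variables and every example, some learner asks at most $c\cdot(m+\tau)$ queries in expectation on every target.*

Logarithms written $\log$ are in base 2. Hidden constants may depend on the fixed parameters $k$ and $\gamma$.

## 3 Hard Instances

In this section, we build a bias in which a query tests either at most one candidate or at least $q$ of them. We then choose a target for which the first kind of query is almost always answered *yes* and the second almost always *no*.

### 3.1 Description of the bias

Fix $k\ge1$ and let $q$ be a large prime. Let $K$ be the least integer such that $D=\binom Kk\ge q$. Then $K=\Theta(q^{1/k})$, $k<K\le q$ and $D\le2q$. Choose $E\subseteq\mathbb F_q$ with $|E|=K$. We take one Boolean variable $x_{a,v}$ for each $(a,v)\in E\times\mathbb F_q$, so $n=Kq$.

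A *point* is a polynomial $p\in\mathbb F_q[z]$ of degree at most $k$. Its scope is
$$S_p=X\setminus\{x_{a,p(a)}:a\in E\}.$$
The complements of these scopes form the Reed–Solomon set system of Kautz and Singleton [1964]. For each $p$, the bias contains the clause "some variable of $S_p$ is 0". The example $e$ sets all variables to 1. There are $b=q^{k+1}=\Theta(n^k)$ candidates, all of the same size.

For each $k$-subset $A$ of $E$, let $g_A(z)=\prod_{a\in A}(z-a)$. A *line* of direction $A$ is a set $\{p+\alpha g_A:\alpha\in\mathbb F_q\}$. Each line has $q$ points, each point is on $D$ lines, and two lines share at most one point. There are $Dq^k\le2b$ lines. We say that a query $Y$ *tests* the set of points $\{p:S_p\subseteq Y\}$.

**Lemma 2.** *A query tests at most one point, or a line, or a set of at least $q^2$ points. There are at most $(n+1)^k$ sets of the last kind. Every single point and every line is tested by some query.*

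*Proof.* We have $S_p\subseteq Y$ if and only if $p(a)=v$ for every $x_{a,v}\notin Y$. If two of these conditions concern the same $a$, no point meets them. Otherwise, let $j$ be their number. By interpolation, they are met by at most one point if $j>k$, by a line if $j=k$, and by $q^{k+1-j}$ points if $j<k$. A line of direction $A$ is obtained by prescribing the values on $A$, and the point $p$ is obtained with $Y=S_p$. □

We call the sets of the last kind *wide*.

On this bias, queries other than projections of $e$ are useless: any partial assignment gets the same answer as $e_Y$, where $Y$ is its set of ones. Moreover, distinct targets have distinct sets of solutions. The lower bound below thus holds for every system that converges on the target by partial queries.

### 3.2 Description of the target

Let $\lambda=\ln q$ and $\sigma=\lambda/q$. Define $\rho$ by $(1-\rho)^q=\sigma$. Then $\rho\le\lambda/q$ and $\rho=(1-o(1))\lambda/q$.

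Each point is *chosen* independently with probability $\rho$, and $C_T$ consists of the clauses of the chosen points. Their scopes are exactly the minimal scopes. A set of points is *positive* if none of its points is chosen. In particular, a line is positive with probability $\sigma$.

### 3.3 Analysis

We first show that the positive lines give a short certificate. We then show that they overlap too little for the discovery of some of them to reveal the others.

**Lemma 3.** *The expectation of $m+\tau$ is at most $4\lambda q^k$.*

*Proof.* The expected number of chosen points is at most $\lambda q^k$. The expected number of positive lines is at most $2b\sigma=2\lambda q^k$.

The lines through a point $p$ are disjoint outside $p$. Given that $p$ is not chosen, they are therefore positive independently, each with probability at least $\sigma$. So $p$ is on no positive line with probability at most $(1-\sigma)^D\le1/q$. Testing such points one by one takes at most $q^k$ more queries in expectation. □

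The next lemma is an instance of the usual expander mixing argument.

**Lemma 4.** *Let $y>0$ and let $F$ be a set of at most $yb/2$ points. At most $4K^{k-1}|F|/(y^2q)$ lines have $yq$ or more points in $F$.*

*Proof.* Let $\psi$ be a nonzero linear form on the space of points. The expression $\psi\big(\prod_{i=1}^k(z-a_i)\big)$ is a nontrivial linear combination of the elementary symmetric polynomials of degrees $0,\dots,k$ in $a_1,\dots,a_k$. It is thus a nonzero polynomial of degree at most $k$. Such a polynomial has at most $kK^{k-1}$ zeros in $E^k$ [Schwartz, 1980]. Each direction has $k!$ orderings, so $\psi(g_A)=0$ for at most $K^{k-1}$ directions $A$.

Let $f=\mathbf 1_F-|F|/b$, and let $T_Af$ be obtained by averaging $f$ on each line of direction $A$. The operator $T_A$ is the orthogonal projection on the span of the characters $p\mapsto\exp(2\pi i\psi(p)/q)$ with $\psi(g_A)=0$. As $f$ has no component on the trivial character, Parseval's identity gives
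$$\sum_{\ell}\Big(\sum_{p\in\ell}f(p)\Big)^2=q\sum_A\|T_Af\|^2\le qK^{k-1}\|f\|^2\le qK^{k-1}|F|,$$
where $\ell$ ranges over all lines and $\|f\|^2=\sum_pf(p)^2$. A line with at least $yq$ points in $F$ contributes at least $(yq/2)^2$ to the left side. □

The *overlap* of a family $\mathcal F$ of lines is $q|\mathcal F|-|\bigcup\mathcal F|$. A nonempty family is *crowded* if its overlap is at least $q|\mathcal F|/\lambda$. Let $t_0=\lfloor q^k/(8\lambda)\rfloor$. We count crowded families through small fingerprints, an idea that goes back to Kleitman and Winston [1982].

**Lemma 5.** *With probability $1-o(1)$, no family of at most $t_0$ positive lines is crowded.*

*Proof.* It suffices to consider inclusion-minimal crowded families. Let $\mathcal F$ be one, with $t\le t_0$ lines.

Removing a line $\ell$ lowers the overlap by the number of points that $\ell$ shares with the other lines. By minimality, the remaining overlap is at most $q(t-1)/\lambda$. Hence each line of $\mathcal F$ has at least $q/\lambda$ shared points. These points lie on distinct other lines, so $t>q/\lambda\ge\lambda$. The overlap of $\mathcal F$ is at most $q(t-1)/\lambda+q\le2qt/\lambda$. Since $\sigma^{-1/\lambda}\le q^{1/\lambda}<3$, all lines of $\mathcal F$ are positive with probability
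$$(1-\rho)^{|\bigcup\mathcal F|}\le\sigma^{(1-2/\lambda)t}\le(9\sigma)^t.\tag{1}$$

We now count the possible families $\mathcal F$ of size $t$. Keep each line of $\mathcal F$ independently with probability $1/\lambda$, and let $F$ be the union of the kept lines. By Markov's inequality, at most $2t/\lambda$ lines are kept with probability at least $1/2$. By Chernoff's bound, a given line of $\mathcal F$ has fewer than $q/(2\lambda^2)$ points in $F$ with probability at most $\exp(-q/(8\lambda^2))=o(1/t_0)$. So $\mathcal F$ has a subfamily of at most $2t/\lambda$ lines whose union $F$ contains at least $q/(2\lambda^2)$ points of every line of $\mathcal F$.

There are at most $(2b+1)^{2t/\lambda}=2^{O(t)}$ choices for this subfamily. We have $|F|\le2tq/\lambda\le b/(4\lambda^2)$, so Lemma 4 applies with $y=1/(2\lambda^2)$. It confines $\mathcal F$ to a set of at most $32\lambda^3K^{k-1}t$ lines determined by $F$. This set has at most $(96\lambda^3K^{k-1})^t$ subsets of size $t$.

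By (1) and $K^k=O(q)$, the expected number of minimal crowded families of $t$ positive lines is at most
$$\big(O(\lambda^3K^{k-1}\sigma)\big)^t=\big(O(\lambda^4/K)\big)^t.$$
The sum over $t\ge1$ is $o(1)$. □

**Theorem 1.** *Fix $k\ge1$ and let $q$ be a sufficiently large prime. For every learner on the bias of Section 3.1, there is a target with $m=\Theta(q^k\log q)$ and $\tau=O(m)$ on which, with probability at least $1/2$, the learner asks*
$$\Omega\!\left(\frac{|B|}{\log^2n}\right)=\Omega\!\left(\frac{m\,n^{k/(k+1)}}{\log^3n}\right)$$
*queries.*

*Proof.* We fix the random choices of the learner and draw the target as in Section 3.2. Let $Q=\lfloor qt_0/(1000\lambda)\rfloor=\Theta(b/\lambda^2)$. A point is *cleared* once it has been tested by a query answered *yes*. A query is *fresh* if it tests a line with fewer than $3q/\lambda$ points already cleared.

*Fresh queries rarely succeed.* The past answers say that the cleared points are not chosen, and that certain sets contain a chosen point. Given the first fact, the other points are still chosen independently. The second fact is an increasing event in these choices, whereas the event that a line is positive is decreasing. Under a product measure, an increasing event and a decreasing event have nonpositive correlation [Harris, 1960]. So, whatever the past, a fresh query is answered *yes* with probability at most $\sigma^{1-3/\lambda}\le27\sigma$.

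Let $H$ be the event that at least $t_0/3$ of the first $Q$ queries are fresh and answered *yes*. By Markov's inequality,
$$\Pr[H]\le81\sigma Q/t_0<1/10.$$

*A fast learner needs many of them.* Let $G$ be the event that the conclusion of Lemma 5 holds, no wide set is positive, and $\lambda q^k/2\le m\le2\lambda q^k$. Some wide set is positive with probability at most $(n+1)^k\sigma^q=o(1)$, and $m$ is binomial with mean $(1-o(1))\lambda q^k$. Thus $\Pr[G]=1-o(1)$.

Suppose that $G$ holds and that the learner stops within $Q$ queries. By Lemma 1 it has cleared $b-m\ge b/2$ points. At most $Q$ of them were tested alone. By Lemma 2 it has therefore tested at least $(b/2-Q)/q\ge t_0$ distinct positive lines. Let $\ell_1,\dots,\ell_{t_0}$ be the first ones, in order.

Count the pairs $(i,p)$ such that $p\in\ell_i$ was cleared before $\ell_i$ was first tested. The number of pairs in which $p$ lies on an earlier $\ell_j$ is the overlap of the family, which is below $qt_0/\lambda$. In any other pair, $p$ was tested alone and $\ell_i$ is the first line through $p$. There are at most $Q$ such pairs. The total is below $2qt_0/\lambda$. A line whose first test was not fresh accounts for at least $3q/\lambda$ pairs, so there are fewer than $2t_0/3$ such lines. Hence $H$ holds.

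*Choice of the target.* By Lemma 3, $m+\tau\le16\lambda q^k$ with probability at least $3/4$. So, with probability at least $3/4-1/10-o(1)>1/2$, this bound holds, $G$ holds, and the learner asks more than $Q$ queries. The first two events depend only on the target. Averaging over the random choices of the learner gives a target with the stated properties. □

## 4 A Matching Strategy

The instances above are hard because many queries test a large group of candidates that no smaller query can split evenly. In this section, we bound the number of such queries in terms of $n$ and $b$. A weighting strategy then pays for each of them at most once.

### 4.1 Description of the function `findByWeights`

Fix an integer $k\ge0$ and let
$$R=8(k+1)\max\{n^{k/(k+1)},\,b^{1/(k+2)}\},\qquad h=\lceil\log b\rceil+1.$$

The function `findByWeights` (see Function 1) maintains a threshold $\theta$ and a weight $w(S)$ for each candidate $S$. The *load* of a set $Y$ is $w[Y]=\sum_{S\subseteq Y}w(S)$. The set $Y$ is *critical* if $w[Y]\ge\theta$ and $w[Y\setminus\{x\}]<\theta$ for all $x\in Y$. A set is *refuted* if it includes a set already answered *no*. A candidate is *open* if it has nonzero weight and is not refuted.

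As long as there is an unrefuted critical set, the function asks it (line 4). Otherwise it runs a *sampling round* (lines 6–8), which checks that most of the open weight lies on positive candidates before $\theta$ is lowered.

**Function 1:** `findByWeights`$(e)$

```
1  if ASK(e) = yes then return ∅
2  w(S) ← 1 for every candidate S;  θ ← 2^(h−1)
3  while θ ≥ 1 do
4  |  if some critical set Y is not refuted then query(Y)
5  |  else
6  |  |  draw h open candidates independently, with probabilities
   |  |     proportional to w (draw none if none is open)
7  |  |  call query on them in turn, stopping at the first no
8  |  |  if none was answered no then θ ← θ/2
9  return the inclusion-minimal candidates of nonzero weight
```

The procedure `query` updates the weights. A *yes* answer eliminates the candidates tested. A *no* answer on a set of moderate load doubles their weights. We call this a *promotion*. These two updates are those of Winnow [Littlestone, 1988].

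**Procedure 2:** `query`$(Y)$

```
1  if ASK(e_Y) = yes then w(S) ← 0 for every candidate S ⊆ Y
2  else if w[Y] ≤ Rθ then w(S) ← 2·w(S) for every candidate S ⊆ Y
```

Line 4 of Function 1 can be implemented by exhaustive search. We make no claim on its running time.

### 4.2 Analysis

We first collect the invariants of the function. We then prove the counting lemma on which its complexity rests.

**Lemma 6.** *(i) At the start of a sampling round, every unrefuted set has load below $\theta$, and the positive candidates have total weight at most $\tau\theta$.*

*(ii) An open candidate always has weight below $2\theta$.*

*(iii) There are at most $mh$ promotions and at most $(m+1)h$ sampling rounds.*

*Proof.* (i) A set of load at least $\theta$ includes a critical set, and all critical sets are refuted at that time. Positive sets are never refuted, and $\tau$ of them include all positive candidates.

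(ii) The property holds initially. By (i) it holds after $\theta$ is halved. Consider a promotion on $Y$, which is critical or has load below $\theta$. The set $Y$ itself becomes refuted. A candidate $S\subsetneq Y$ had weight at most $w[Y\setminus\{x\}]<\theta$ for some $x\in Y$.

(iii) A minimal scope is never eliminated. Each promotion doubles the weight of some open minimal scope. By (ii), that weight was one of $1,2,\dots,2^{h-1}$. This gives at most $mh$ promotions. By (i), every sampling round ends with a promotion or with one of the $h$ halvings of $\theta$. □

The proof of the next lemma uses a many-branched variant of the rank of a decision tree [Ehrenfeucht and Haussler, 1989].

**Lemma 7.** *Let $w^*$ be a nonnegative weighting of the candidates with total $V\le2\theta b$. Let $\mathcal Y$ be a family of subsets of $X$. Suppose that each $Y\in\mathcal Y$ has a nonnegative weighting $w_Y\le w^*$, supported on the candidates included in $Y$, such that:*

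*(a) the total of $w_Y$ is at least $R\theta$;*

*(b) for each $x\in Y$, the candidates that miss $x$ have total $w_Y$-weight at most $\theta$.*

*Then $|\mathcal Y|\le2V/\theta$.*

*Proof.* Assume that $\mathcal Y$ is nonempty, and build a binary tree whose leaves are its members. At an internal node $v$, pick a variable $x_v$ that belongs to some but not all of the members at $v$. Those that miss $x_v$ go left and the others go right. A path has at most $n$ internal nodes.

Let $t=\lfloor R/(4(k+1))\rfloor$, so that $t\ge b^{1/(k+2)}$. Every node has *rank* at least 0. A node has rank at least $j+1$ if its subtree (itself included) contains internal nodes $v_1,\dots,v_t$, each in the right subtree of the previous one, whose left children all have rank at least $j$. Ranks do not increase down the tree.

*The root has rank at most $k$.* We claim that, below a node of rank at least $j$, there are $t^j$ leaves $Y$ with pairwise disjoint collections $\mathcal A_Y$ of candidates, where the members of $\mathcal A_Y$ are included in $Y$ and $w_Y(\mathcal A_Y)\ge(R-jt)\theta$.

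For $j=0$ this is (a). For the step from $j$ to $j+1$, apply the claim to the left child of each $v_i$. A leaf $Y$ below that child contains $x_{v_1},\dots,x_{v_{i-1}}$ and misses $x_{v_i}$. Remove from $\mathcal A_Y$ the candidates that miss one of $x_{v_1},\dots,x_{v_{i-1}}$. By (b), this costs at most $t\theta$. For each remaining candidate, $x_{v_i}$ is the first variable of the list that it misses. So the collections obtained for different $i$ are disjoint, which proves the claim.

If the root had rank at least $k+1$, we would get
$$V\ge t^{k+1}\cdot\tfrac34R\theta\ge6b\theta,$$
a contradiction.

*Paths have few costly turns.* Call an internal node *marked* if it has the same rank as its left child. A left turn at an unmarked node lowers the rank, so a path has at most $k$ such turns. If a path turned right at $t$ marked nodes of the same rank $j$, the first of them would have rank at least $j+1$. So a path has at most $(k+1)t\le R/4$ right turns at marked nodes.

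*Routing the candidates.* Let $a=\min\{1,R/(4n)\}$. Activate every marked node, and activate each other internal node independently with probability $a$. Send each candidate $S$ down from the root. At node $v$, it goes left if $v$ is active and $x_v\notin S$, and it goes right otherwise.

Fix a leaf $Y$. With probability at least $a^k$, all the nodes where its path turns left are active. Condition on this event. A candidate $S\subseteq Y$ can now leave the path only at an active node $v$ where the path turns right and $x_v\notin S$. By (b), each such node diverts $w_Y$-weight at most $\theta$. The expected number of active nodes where the path turns right is at most $R/4+an\le R/2$.

By (a), the unconditional expected $w_Y$-weight that reaches the leaf $Y$ is thus at least $a^kR\theta/2$. Every candidate reaches exactly one leaf and $w_Y\le w^*$. Hence $V\ge|\mathcal Y|\,a^kR\theta/2$. Finally, $a\ge n^{-1/(k+1)}$, which gives $a^kR\ge1$. □

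**Theorem 2.** *Fix $k\ge0$. For every bias, every target $C_T\subseteq B$ and every example, `findByWeights` terminates and returns the set of minimal scopes. Its expected number of queries is*
$$O\Big(\big(\tau+m\cdot\max\{n^{k/(k+1)},\,b^{1/(k+2)}\}\big)\log b\Big).$$

*Proof.* If $m=0$, line 1 asks the only query. Assume $m\ge1$.

*Correctness.* A set asked at line 4 becomes refuted or gets load 0 forever, so it is not asked there again. With Lemma 6(iii), this gives termination. The last sampling round has $\theta=1$. Weights are integers, so by Lemma 6(i) all positive candidates then have weight 0. Negative candidates are never eliminated. Thus line 9 returns $\mathcal M$.

*Complexity.* By Lemma 6(iii), the sampling rounds ask at most $(m+1)h^2$ queries, and at most $mh$ queries lead to a promotion. Two kinds of queries at line 4 remain to be counted.

Call *phase* a period during which $\theta$ is constant. There are $h$ phases. Consider one, with $\pi$ promotions, and let $W$ be the total weight of the open candidates at its start. Each promotion adds weight at most $R\theta$.

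We start with the critical sets answered *yes*. At the start of the phase, the positive candidates weigh at most $2\tau\theta$. This follows from $b\le\theta$ in the first phase and from Lemma 6(i) in the others. Each of these queries removes weight at least $\theta$ from the positive candidates. So there are at most $2\tau+R\pi$ of them in the phase.

Next, let $\mathcal Y$ be the family of critical sets answered *no* without a promotion in the phase. For $Y\in\mathcal Y$, let $w_Y$ be the weighting of the candidates included in $Y$ at the time of the query. Its total exceeds $R\theta$, and it satisfies condition (b) of Lemma 7 because $Y$ was critical. As $Y$ was not refuted, the support of $w_Y$ was open.

Let $w^*(S)$ be the largest weight that $S$ has while open during the phase, or 0 if it is never open in the phase. Then $w_Y\le w^*$. The total $V$ of $w^*$ is at most $2\theta b$ by Lemma 6(ii), and it is also at most $W+R\theta\pi$. Lemma 7 gives
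$$|\mathcal Y|\le2W/\theta+2R\pi.$$

It remains to bound $W/\theta$. It is at most 1 in the first phase and at most $2b$ in any phase. Every later phase follows a sampling round with no *no* answer. If the positive candidates carried at least half of the open weight at the start of that round, Lemma 6(i) gives $W/\theta\le4\tau$. If they carried less than half, the round had conditional probability at most $2^{-h}\le1/(2b)$ of producing no *no* answer. There are at most $(m+1)h$ rounds. So the sum of $W/\theta$ over the phases has expectation at most $1+4\tau h+(m+1)h$.

The sum of $\pi$ over the phases is at most $mh$. Altogether, the expected number of queries is $O((\tau+mR+mh)h)$. As $h=O(b^{1/(k+2)})=O(R)$, the bound follows. □

When no candidate includes another, randomness is unnecessary. The negative candidates are then the $m$ minimal scopes, so halving $\theta$ without sampling already gives $W/\theta\le2(\tau+m)$.

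## 5 Results

### 5.1 Biases of polynomial size

**Theorem 3.** *Fix $\gamma>0$, and let $j=\lfloor\gamma\rfloor$ and $\varphi(\gamma)=\max\{j/(j+1),\ \gamma/(j+2)\}$. For constraints of unrestricted arity,*
$$\Omega\big(n^{\varphi(\gamma)}/\log^3n\big)\le c(n,n^\gamma)\le O\big(n^{\varphi(\gamma)}\log n\big).$$

*Proof.* The upper bound is Theorem 2 with $k=j$.

For the lower bound, let $k\ge1$. By Bertrand's postulate, there is a prime $q=\Theta(n^{\min\{k,\gamma\}/(k+1)})$ for which the bias of Section 3.1 has at most $n$ variables and at most $n^\gamma$ constraints. Add variables that occur in no scope until there are $n$. Theorem 1 gives $c(n,n^\gamma)=\Omega(q/\log^3n)$. The choice $k=j+1$ gives the exponent $\gamma/(j+2)$. When $j\ge1$, the choice $k=j$ gives the exponent $j/(j+1)$. □

Table 1 displays the first values of the exponent. It alternates between rising and flat pieces. For instance, letting the bias grow from $n$ to $n^{3/2}$ constraints costs at most polylogarithmic factors. Letting it grow further to $n^2$ raises the exponent from $1/2$ to $2/3$.

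**Table 1:** Exponent of the best ratio for biases of size $n^\gamma$

| $\gamma$ | $(0,1]$ | $[1,\frac32]$ | $[\frac32,2]$ | $[2,\frac83]$ | $[\frac83,3]$ | $[3,\frac{15}4]$ |
|---|---|---|---|---|---|---|
| $\varphi(\gamma)$ | $\gamma/2$ | $1/2$ | $\gamma/3$ | $2/3$ | $\gamma/4$ | $3/4$ |

### 5.2 Biases of exponential size

The exponent tends to 1 as $\gamma$ grows. If the size of the bias is unrestricted, the factor $n$ of MULTIACQ is needed up to a constant. The example below borrows its incidence pattern from the coded caching scheme of Maddah-Ali and Niesen [2014]; see also [Shangguan *et al.*, 2016].

**Theorem 4.** *For every $r\ge1$, there is a bias of clauses on $n=3(2r+1)$ Boolean variables such that every learner asks at least $mn/6$ queries in expectation on some target with $m=\binom{2r+1}{r}$ and $\tau\le m$.*

*Proof.* Take variables $u_i,x_i^0,x_i^1$ for $i\in N=\{1,\dots,2r+1\}$. For each $r$-subset $I$ of $N$ and each map $s:N\setminus I\to\{0,1\}$, take the scope
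$$S(I,s)=\{u_i:i\in I\}\cup\{x_i^{s(i)}:i\notin I\}.$$
The clauses and the example are defined as in Section 3.1. All scopes have the same size.

Consider the targets that select exactly one map $s_I$ for each $I$. There are $2^{m(r+1)}$ of them, with distinct sets of minimal scopes. As answers are binary, every learner asks at least $m(r+1)\ge mn/6$ queries on average over these targets.

For each $(r+1)$-subset $J$ of $N$, let $P_J$ consist of the $u_i$ with $i\in J$ and of all the $x$-variables except the $x_i^{s_{J\setminus\{i\}}(i)}$ with $i\in J$. A target scope $S(I,s_I)$ included in $P_J$ would have $I=J\setminus\{i\}$ for some $i$, and would then contain an excluded variable. So $P_J$ is positive. If $s(i)\ne s_I(i)$ for some $i\notin I$, then $S(I,s)\subseteq P_{I\cup\{i\}}$. Hence $\tau\le\binom{2r+1}{r+1}=m$. □

## 6 Conclusion

We have measured how far the cost of $n$ queries per minimal scope in MULTIACQ can be reduced when the arity is unrestricted and learners are compared with the shortest certificate. For a bias of size $n^\gamma$, the best factor is $n^{\varphi(\gamma)}$ up to polylogarithmic factors. For a bias of exponential size, a linear factor can be necessary. The lower bounds use only clauses and hold for every error-free system based on partial queries. The matching algorithm treats one example and may take a long time to generate a query. Whether its bound can be reached with polynomial waiting time, and which power of $\log n$ is correct in Theorem 3, are not settled here.
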